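# When Does Hybrid Feedback Help? Minimax Portion Selection under Arbitrary Head Motion and Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server streaming a panoramic scene chooses one of $N$ candidate portions in each frame. The frame succeeds if the portion covers the viewport and is delivered. Coverage is afterwards known for every candidate, but delivery only for the one sent. Wu, Steiger, Li and Srikant showed that, under stationarity and independence assumptions, this hybrid feedback improves the constant in logarithmic regret. We drop those assumptions and determine when it helps. We require only that the delivery outcomes in each frame form a pattern from a known class.

Without the extra coverage feedback, the minimax regret over $T\ge N$ frames is $\Theta(\sqrt{NT})$ for every class. With it, a horizon logarithmic in $N$ suffices for learning if and only if the class excludes two combinatorial configurations. For a channel with an arbitrarily varying capacity, we find the minimax regret for all $N$ and $T$ up to universal constants. It is $O(T^{2/3}\log^{1/3}N)$, an efficient algorithm attains it, and no infinite class has a smaller rate. At the other extreme, for $N=T$, the slowest rate of a learnable class is $T/\log T$, up to a factor $\log\log T$.

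## I. Introduction

Wireless virtual reality leaves no time to send a whole panoramic scene in every frame. The server predicts where the user will look and transmits a portion of the scene. Larger portions tolerate prediction errors better but are harder to deliver. The number $N$ of candidates grows quickly once shapes, motion predictors and transmission modes are chosen together.

Earlier work treats prediction and transmission as two bandit signals [2], [3]. This is called 2/B/B feedback, and observing only their product is called 1/B feedback. Wu et al. [1] noticed that the reported head pose reveals the prediction outcome of every candidate. They named this model 2/F/B and found its optimal instance-dependent regret. Their analysis takes outcomes to be i.i.d. over time, with transmissions independent of predictions and of one another. They also explain why these assumptions are unrealistic. Their measurements are temporally correlated, and the delivery of one portion implies that any smaller one would have been delivered.

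This leaves open whether hybrid feedback has any value once the statistical assumptions are gone. We show that its value can be exponential in $N$, and we identify exactly the channels for which this happens. Our contributions are as follows.

1. We classify all channel classes into three regimes (Theorem 3). If a class contains arbitrarily large families of singletons or of two-sided thresholds, hybrid feedback is no better in order than 1/B feedback. Otherwise, any fixed average regret is reached within $O(\log N)$ frames, whereas 2/B/B feedback needs $\Omega(N)$ frames.

2. For a channel with $w$ transmission modes, each with an arbitrarily varying capacity, we prove that the minimax regret is
$$
\Theta\left(\min\left\{T,\ \sqrt{NT},\ \Big(wT^2\log\Big(e+\frac{N^3}{w^2T}\Big)\Big)^{1/3}\right\}\right)
$$
with universal constants (Theorem 4). For $w=1$ and $N=T$, this is $\Theta(T^{2/3}\log^{1/3}T)$, while 2/B/B regret is linear.

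3. We show that learnability does not imply a polynomial rate. At $N=T$, a hierarchical blockage channel has regret $\Theta(T/\log T)$. No learnable class is worse by more than a factor of order $\log\log T$.

4. We give an algorithm, *ProxyPort*, that learns every learnable class. It combines each candidate's own prediction outcome with the transmission outcomes of other candidates.

*Note on Notation:* We write $[N]=\{1,\dots,N\}$, $e_k$ for a coordinate vector, and $q(G)=\sum_{i\in G}q_i$. Logarithms are natural unless a base is shown. Constants are universal unless a subscript indicates otherwise. Throughout, $N\ge4$ and $T\ge1$.

## II. Related Work

### A. Interactive Panoramic Scene Delivery

Chen et al. [2] and Gupta et al. [3] developed stochastic algorithms for 2/B/B feedback. Wu et al. [1] introduced 2/F/B feedback and the asymptotically optimal AdaPort algorithm, and studied nonstationarity experimentally. Without stochastic assumptions, ordinary bandit algorithms give regret $O(\sqrt{NT})$ [4]. Feedback-graph algorithms give $O(\sqrt{MT\log N})$ when the candidates use only $M$ distinct transmission settings [5]. Neither bound is useful when there are $N\ge T$ candidates of different sizes.

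### B. Feedback Models in Online Learning

The exponent $2/3$ for threshold feedback goes back to posted pricing [6]. Okoroafor et al. [7] estimate an adversarial distribution function on $N$ points with $O(\varepsilon^{-3}\log N)$ threshold queries, placed at quantiles of a weight vector. Our explicit construction for capacity channels uses their quantile idea. Zuo [8] studies ordered experts with two queries per round. For one query and separately observed monotone losses, that paper proves the lower bound $\Omega(\min\{\sqrt{NT},T^{2/3}\})$. Our rewards have no monotonicity or variation bound, because the prediction factor is arbitrary.

For general adversarial problems, Foster et al. [9] bound regret through the decision-estimation coefficient of a convex hull. Hanneke and Wang [10] characterize learnability against the best fixed action by a maximin volume of the convex hull. They also observe that averaging two binary functions can hide a good action. Both criteria are optimization problems over mixtures. Our criterion is a pair of forbidden configurations in the class itself, and it covers changing candidates and an arbitrary full-information factor.

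We borrow several techniques. Choosing an estimator by optimization in each round follows the approach of [11]. The Tsallis regularizer and its tuning come from [12], [13]. Appendix B adapts the greedy independent-set argument used for feedback graphs [5]. Lower bounds that hide one expert inside one of several groups appear in [14], [15].

## III. System Model

### A. Online Learning under 2/F/B Feedback

Let $\mathcal A$ be a nonempty set of *actions*. An action records whatever matters for delivery, such as the payload size and transmission mode. A *pattern* $y:\mathcal A\to\{0,1\}$ specifies which actions would succeed in a timeslot. The server knows a *channel class* $\mathcal Y$ of possible patterns. We assume that it contains the constant patterns $\mathbf 0$ (outage) and $\mathbf 1$ (clear channel).

For each timeslot $t$, the environment fixes in advance actions $a_1(t),\dots,a_N(t)$, a prediction vector $\mathbf X(t)\in\{0,1\}^N$, and a pattern $y_t\in\mathcal Y$. These sequences are otherwise arbitrary. Put $Y_i(t)=y_t(a_i(t))$. In timeslot $t$:

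1. The server sees the $N$ actions and selects a portion $i(t)$, possibly at random.
2. It earns $X_{i(t)}(t)Y_{i(t)}(t)$.
3. It observes $\mathbf X(t)$ and $Y_{i(t)}(t)$.

The regret is
$$
\max_{j\in[N]}\sum_{t=1}^T X_j(t)Y_j(t)-\mathbb E\sum_{t=1}^T X_{i(t)}(t)Y_{i(t)}(t).
$$
Let $R_{\mathrm{2/F/B}}(N,T)$ be its minimax value. Two classes serve as running examples.

*Capacity channel with $w$ modes.* An action is a pair $(c,x)$ with mode $c\in[w]$ and size $x>0$. The patterns are $y(c,x)=\mathbb 1\{x\le C_c\}$, for arbitrary capacities $C_1,\dots,C_w\in[0,\infty]$.

*Hierarchical blockage channel.* Actions are infinite binary strings, viewed as directions in a hierarchy of sectors. For each finite string $v$, one pattern fails exactly on the actions that begin with $v$. The class also contains $\mathbf 1$.

The classification rests on the following notion.

**Definition 1.** A list of actions $a_1,\dots,a_s$ is *hiding* if the vectors $(y(a_i))_{i\in[s]}$, $y\in\mathcal Y$, include either

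- **(H1)** every singleton $\mathbb 1\{i=k\}$, $k\in[s]$; or
- **(H2)** every prefix $\mathbb 1\{i\le k\}$ and every suffix $\mathbb 1\{i\ge k\}$, $k\in[s]$.

Sublists of hiding lists are hiding. Condition (H2) matters because the $k$th prefix and suffix add up to $\mathbf 1+e_k$. Mixing them favors action $k$ while making all other actions look alike.

### B. Comparison with 1/B and 2/B/B Feedback

Under 2/B/B feedback, step 3 reveals only $X_{i(t)}(t)$ and $Y_{i(t)}(t)$. Under 1/B feedback, it reveals only their product. By [4], the corresponding minimax values satisfy
$$
R_{\mathrm{2/F/B}}\le R_{\mathrm{2/B/B}}\le R_{\mathrm{1/B}}=O\big(\min\{T,\sqrt{NT}\}\big).\tag{1}
$$

### C. Discussion and Limitation

The model permits any dependence across time and between motion, content and channel. Since actions may change, a candidate can be an entire prediction and encoding policy. Setting $\mathbf X\equiv\mathbf 1$ gives bandits with expert advice [16] over the reward class $\mathcal Y$, with the learner following one expert in each round.

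The environment may not react to the server's choices. Our bounds are worst-case bounds, so they complement the instance-dependent guarantee of [1]. As in the analysis of [1], the prediction vector is unrestricted. Remark 2 treats the special case of a single nested chain of portions.

## IV. Algorithm Design

Fix a timeslot and omit $t$. The server draws its portion $I$ from a distribution $q$ with positive entries. A pattern $y$ has *failure vector* $g$, given by $g_i=1-y(a_i)$. The loss of portion $j$ is
$$
\ell_j=1-X_jY_j=1-X_j+X_jg_j.
$$
Only $g_j$ needs to be estimated. The usual importance-weighted estimate has second moment up to $1/q_j$, which causes the factor $\sqrt N$ in (1). We instead let other transmissions stand in for that of portion $j$.

### A. Transmission Estimate

**Definition 2.** Let $K\ge1$ and $\varepsilon,b\ge0$. A *$(K,\varepsilon,b)$-proxy matrix* is a nonnegative $N\times N$ matrix $P$ with row sums at most one such that, for all $i,j$ and every failure vector $g$,

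- **(P1)** $P_{ji}\le q_i\min\{K,1/q_j\}$;
- **(P2)** $(Pg)_j\le g_j+\varepsilon$;
- **(P3)** $\sum_k q_k\big(g_k-(Pg)_k\big)\le b$.

Condition (P1) controls variance. Condition (P2) keeps every portion from being blamed too much for the failures of others. Condition (P3) limits the average optimism. The existence of such matrices is governed by the following quantity.

**Definition 3.** A finite set $S\subseteq\mathcal A$ is *$\varepsilon$-isolated* if each $a\in S$ has a finitely supported distribution $\mu_a$ on $\mathcal Y$ with
$$
\Pr_{y\sim\mu_a}\big(y(a)=1,\ y(a')=0\big)>\varepsilon\qquad\text{for all }a'\in S\setminus\{a\}.
$$
The *isolation number* $n_\varepsilon\ge1$ is the supremum of the sizes of these sets.

**Lemma 1.** *If $n_\varepsilon<\infty$, a $(K,\varepsilon,2n_\varepsilon/K)$-proxy matrix exists for all actions $a_1,\dots,a_N$, all $q$ and all $K\ge1$.*

The proof is in Appendix B. For the capacity channel, $n_0\le w$, because an action cannot succeed while a smaller one of the same mode fails. In that case there is also an explicit matrix.

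**Lemma 2.** *For the capacity channel, sort the portions of each mode by increasing size. Represent them, separately for each mode, by consecutive intervals $J_j$ of length $q_j$ starting at $0$. Let $W_j$ be the interval of length $h_j=\max\{1/K,q_j\}$ with the same right endpoint as $J_j$. Set $P_{ji}=|W_j\cap J_i|/h_j$ if $i$ and $j$ share a mode, and $P_{ji}=0$ otherwise. Then $P$ is a $(K,0,w/K)$-proxy matrix.*

*Proof.* Row sums are at most one, and $P_{ji}\le q_i/h_j$ gives (P1). Row $j$ uses only portions no larger than $j$, which gives (P2).

Within a mode, the successful portions fill an initial interval $[0,\theta]$. Portion $j$ contributes to (P3) only if it fails and $W_j$ extends to the left of $\theta$. This forces $h_j=1/K$ and $J_j\subseteq[\theta,\theta+1/K]$. Each mode therefore contributes at most $1/K$. ∎

### B. Loss Estimate and Portion Selection

After observing $\mathbf X$ and $Y_I$, the server sets
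$$
\hat\ell_j=1-X_j+X_j\frac{P_{jI}}{q_I}(1-Y_I),\qquad j\in[N].\tag{2}
$$
This step needs hybrid feedback, because it uses $X_j$ for portions that were not sent. For real $K\in[1,N]$, put
$$
\lambda(K)=2+\log\frac NK,\qquad \gamma=1-\frac1{\lambda(K)},\qquad \eta=\sqrt{\frac{2\gamma N^{1-\gamma}}{(1-\gamma)TK^\gamma}}.
$$

**Algorithm 1 (ProxyPort).** The inputs are $K,\varepsilon,b$. In each timeslot $t$:

1. Let $q(t)$ minimize $\eta\sum_{t'<t}\langle q,\hat\ell(t')\rangle-\frac1{1-\gamma}\sum_jq_j^\gamma$ over probability vectors $q$. The minimizer has positive entries.
2. Find a $(K,\varepsilon,b)$-proxy matrix for $q(t)$ and the current actions.
3. Send portion $i(t)\sim q(t)$, observe the feedback, and form $\hat\ell(t)$ by (2).

Step 1 is a one-dimensional root search. For the capacity channel, only one column of $P$ is needed, so the remaining work is $O(N\log N)$ per timeslot. In general, step 2 is a linear program. If there is no hiding list of length $s$, Sauer's lemma (Appendix C) bounds the number of failure vectors by $(N+1)^s$. The program then has size polynomial in $N$.

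## V. Performance Analysis

For $n\ge1$, define
$$
\Lambda=\log\Big(e+\frac{N^3}{n^2T}\Big),\qquad \rho_n=(nT^2\Lambda)^{1/3},\qquad \Phi_n=\min\{T,\sqrt{NT},\rho_n\}.
$$
Both the lower and upper bounds are tuned at $K_0=(n^2T/\Lambda)^{1/3}$. With $\lambda$ extended to $(0,N]$ by the same formula,
$$
\frac{nT}{K_0}=\sqrt{K_0T\Lambda}=\rho_n,\qquad\text{and}\qquad \frac\Lambda3\le\lambda(K_0)\le3\Lambda\ \text{ if }K_0\le N.\tag{3}
$$
To check the inequalities, let $z=N^3/(n^2T)$, so that $\lambda(K_0)=2+\frac13\log(z\Lambda)$. The upper bound follows from $\log(z\Lambda)\le2\Lambda$ and $\Lambda\ge1$. For the lower bound, use $\log z\ge\Lambda-2$ when $z\ge1$, and $\Lambda\le2\le\lambda(K_0)$ when $z<1$.

### A. Regret Lower Bounds

**Theorem 1 (Lower bounds).** *There is a universal $c>0$ such that the following hold.*

- *(a) For every class, $R_{\mathrm{2/B/B}}\ge\min\{T,\sqrt{NT}\}/64$.*
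- *(b) If there is a hiding list of length $N$, then $R_{\mathrm{2/F/B}}\ge\min\{T,\sqrt{NT}\}/64$.*
- *(c) For every infinite class, $R_{\mathrm{2/F/B}}\ge c\,\Phi_1$. For the capacity channel with $w$ modes, $R_{\mathrm{2/F/B}}\ge c\,\Phi_w$.*
- *(d) For the blockage channel and $N\ge T\ge64$, $R_{\mathrm{2/F/B}}\ge T/(16\log_2T)$.*

The proof is in Appendix A. All of its instances have fixed actions and are i.i.d. over time. The logarithm in (c) comes from a weak correlation between one transmission outcome and one of many prediction outcomes.

### B. Regret Upper Bound of ProxyPort

**Theorem 2 (Upper bound).** *On every sequence, ProxyPort has regret at most*
$$
(2\varepsilon+b)T+\sqrt{4e\,\lambda(K)KT}.\tag{4}
$$
*Consequently, for every $\varepsilon\ge0$ and finite $n\ge n_\varepsilon$,*
$$
R_{\mathrm{2/F/B}}\le2\varepsilon T+8\rho_n\le2\varepsilon T+8(4nT^2\log N)^{1/3}.\tag{5}
$$

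*Proof.* We use the standard inequality for the update in step 1 [12], [13]. For any $\gamma\in(0,1)$, $\eta>0$, nonnegative vectors $\hat\ell(t)$ and $j\in[N]$,
$$
\sum_t\big(\langle q(t),\hat\ell(t)\rangle-\hat\ell_j(t)\big)\le\frac{N^{1-\gamma}}{(1-\gamma)\eta}+\frac\eta{2\gamma}\sum_t\sum_iq_i(t)^{2-\gamma}\hat\ell_i(t)^2.\tag{6}
$$
Fix a timeslot and condition on the past.

*Bias.* Let $d_i=\ell_i-\mathbb E\hat\ell_i=X_i(g_i-(Pg)_i)$. By (P2) and $0\le X_i\le1$,
$$
-\varepsilon\le d_i\le g_i-(Pg)_i+\varepsilon.
$$
Together with (P3), this gives $\langle q,d\rangle-d_j\le b+2\varepsilon$ for every $j$.

*Second moment.* Convexity of the square, (P1) and the bound on row sums give
$$
\mathbb E\hat\ell_i^2\le1-X_i+X_i\sum_k\frac{P_{ik}^2}{q_k}\le\min\{K,1/q_i\}.
$$
Since $q_i^{1-\gamma}\min\{K,1/q_i\}\le K^\gamma$, we obtain $\sum_iq_i^{2-\gamma}\,\mathbb E\hat\ell_i^2\le K^\gamma$.

Taking expectations in (6) and inserting $\eta$ bounds the regret by
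$$
(2\varepsilon+b)T+\sqrt{\frac{2TK(N/K)^{1-\gamma}}{\gamma(1-\gamma)}}.
$$
Now $\gamma\ge1/2$ and $(N/K)^{1-\gamma}\le e$, which proves (4).

For (5), there are three cases.

- If $1\le K_0\le N$, use Lemma 1 with $K=K_0$. By (3) and (4), the regret is at most $2\varepsilon T+(2+\sqrt{12e})\rho_n\le2\varepsilon T+8\rho_n$.
- If $K_0<1$, then $\rho_n>T$ and the bound is trivial.
- If $K_0>N$, use the identity matrix in (2), with $\gamma=1/2$ and $\eta=\sqrt{2/T}$. The estimates are unbiased and $\mathbb E\hat\ell_i^2\le1/q_i$. Thus (6) gives regret at most $\sqrt{8NT}\le3\rho_n$.

The second inequality in (5) follows from $\Lambda\le4\log N$. ∎

Conditions (P2) and (P3) are linear in $g$. The same proof therefore covers fractional coverage $\mathbf X(t)\in[0,1]^N$ and fractional delivery with $y_t$ in the convex hull of $\mathcal Y$.

### C. Minimax Regret under 2/F/B Feedback

The next lemma links the hypotheses of Theorems 1 and 2. It is proved in Appendix C.

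**Lemma 3.** *For each $s\ge2$ there is $C_s\ge1$ such that every class with no hiding list of length $s$ satisfies*
$$
\log n_\varepsilon\le\frac{C_s}\varepsilon\log\frac2\varepsilon\qquad\text{for all }\varepsilon\in(0,1).
$$

**Theorem 3 (Classification).** *For every channel class, $R_{\mathrm{1/B}}$ and $R_{\mathrm{2/B/B}}$ are $\Theta(\min\{T,\sqrt{NT}\})$. Under hybrid feedback, exactly one of the following cases holds.*

1. *The class is finite. Then $R_{\mathrm{2/F/B}}=\Theta_{\mathcal Y}(\min\{T,\sqrt{T\log N}\})$.*

2. *The class is infinite and, for some $s$, has no hiding list of length $s$. Then, whenever $\tau=T/\log N\ge16$,*
$$
c\,\Phi_1\le R_{\mathrm{2/F/B}}\le O_s\Big(T\,\frac{\log\log\tau}{\log\tau}\Big).
$$

3. *The class has hiding lists of every length. Then $R_{\mathrm{2/F/B}}=\Theta(\min\{T,\sqrt{NT}\})$.*

*Proof.* A hiding list of length $s$ requires at least $s$ patterns, so the cases are exclusive. The opening claim and case 3 follow from (1) and Theorem 1(a), (b).

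Case 1 follows from known results. Call two actions equivalent if every pattern agrees on them. There are $M\le2^{|\mathcal Y|}$ equivalence classes, and sending a portion reveals the rewards of all portions with equivalent actions. The feedback graph is thus a union of at most $M$ cliques, which permits regret $O(\sqrt{MT\log N})$ [5]. Conversely, $y_t\equiv\mathbf 1$ gives the full-information problem, whose minimax regret is $\Theta(\min\{T,\sqrt{T\log N}\})$ [17].

In case 2, the lower bound is Theorem 1(c). For the upper bound, set $\varepsilon=4C_s\log\log\tau/\log\tau$. If $\varepsilon\ge1$, the bound is trivial. Otherwise $2/\varepsilon\le\log\tau$, so Lemma 3 gives $n_\varepsilon\le\tau^{1/4}$. By (5), the regret is at most $2\varepsilon T+16T\tau^{-1/4}$, which has the required order. ∎

**Remark 1.** In cases 1 and 2, any fixed average regret is reached within $O(\log N)$ timeslots. In case 3, average regret below $1/64$ requires $T>N$. That lower bound uses $\mathbf X\equiv\mathbf 1$ and i.i.d. patterns. Hence the same two configurations characterize learnability for the bandit problem with expert advice described in Section III-C, for both stochastic and adversarial rewards.

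The two running examples lie at the two ends of case 2.

**Theorem 4 (Exact rates).** *For the capacity channel, $R_{\mathrm{2/F/B}}(N,T)=\Theta(\Phi_w)$, uniformly in $N$, $T$ and $w$. The blockage channel has no hiding list of length $3$, and it satisfies $R_{\mathrm{2/F/B}}(T,T)=\Theta(T/\log T)$ for $T\ge64$.*

*Proof.* For the capacity channel, combine Theorem 1(c), (1), and (5) with $\varepsilon=0$ and $n=w$.

In the blockage channel, any two failure sets are nested or disjoint. A hiding list of length $3$ would include the vectors $(1,0,0)$ and $(0,0,1)$, which violates this property.

Now let $S$ be $\varepsilon$-isolated. Descend the binary tree, keeping the larger part of $S$ at each split. After $D\ge\log_2|S|$ splits, one action $a$ remains. Choose one action from each discarded part. A pattern with $y(a)=1$ fails on at most one of these $D$ actions. Thus $D\varepsilon\le1$, and $n_\varepsilon\le2^{1/\varepsilon}$.

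Applying (5) with $\varepsilon=2/\log_2T$ and $n=\sqrt T$ gives the upper bound. Theorem 1(d) gives the lower bound. ∎

For one mode and small $\delta$, average regret $\delta$ therefore takes $O(\delta^{-3}\log N)$ timeslots with hybrid feedback, and $\Theta(N\delta^{-2})$ timeslots without it.

**Remark 2 (One nested chain).** The exponential gain requires candidates that do not form a single nested chain. Suppose $w=1$ and coverage increases with size. The loss is then the sum of a nonincreasing vector $f'_j=1-X_j$ and a nondecreasing vector $f_j=X_j(1-Y_j)$. Under 2/B/B feedback, both are observed at the chosen portion.

Let $P$ be the matrix of Lemma 2, and let $P'$ be the one for the reversed order. The estimate $(P_{jI}f_I+P'_{jI}f'_I)/q_I$ has mean at most $\ell_j$, average bias at most $2/K$ under $q$, and second moment at most $4\min\{K,1/q_j\}$. The proof of Theorem 2 then gives regret $O(\Phi_1)$ under 2/B/B feedback.

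By linearity, this argument applies to any separately observed monotone components with values in $[0,1]$. It therefore also matches the one-query lower bound of [8] up to a factor $O(\log^{1/3}N)$.

## VI. Conclusion and Future Work

Hybrid feedback can replace linear dependence on the number of candidates by logarithmic dependence, with no statistical assumptions. It does so exactly when the hiding lists of the channel class have bounded length. Capacity channels meet this condition, and we determined their minimax regret up to constants.

We have not determined the exact rate of every class in case 2 of Theorem 3, or whether the factor $\log\log\tau$ there is necessary. It would also be useful to characterize the classes with polynomial rates and to evaluate ProxyPort on a testbed.

## Appendix A. Proof of Theorem 1

It suffices to bound the regret against the portion of best mean in an i.i.d. instance. By averaging, some fixed sequence then has at least that regret. All four parts use the following lemma.

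**Lemma 4.** *Fix the actions and split the portions into $K\ge4$ groups. Consider i.i.d. instances $\mathcal I_{k,j}$, for $k\in[K]$ and $j\in[m]$, and laws $Q_k,Q_{k,j}$ on a finite set. Suppose that:*

1. *In $\mathcal I_{k,j}$, each portion outside group $k$ has mean reward at least $\Delta$ below the best.*
2. *The feedback from each portion in group $l$ is a fixed function of an observation whose law in $\mathcal I_{k,j}$ is $Q_{k,j}$ if $l=k$, and $Q_l$ otherwise.*
3. *The ratios $L_{k,j}=dQ_{k,j}/dQ_k$ exist and satisfy $\mathbb E_{Q_k}[L_{k,j}L_{k,j'}]\le1+6\delta^2\mathbb 1\{j=j'\}$.*

*If $12\delta^2T\le K\log(1+m/4)$, then every algorithm has regret at least $\Delta T/8$ in some instance.*

*Proof.* Give each group an independent stack of i.i.d. observations, one of which is consumed whenever the group is played [18, Section 4.6]. Under the reference law, stack $l$ has law $Q_l$ for every $l$.

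Under this law, some group $k$ is played at most $T/K$ times in expectation. Let $\mathcal E$ be the event that it is played at most $h=\lfloor2T/K\rfloor$ times. By Markov's inequality, $\mathcal E$ has reference probability at least $1/2$. It is determined by the algorithm's randomness, the other stacks, and the first $h$ entries of stack $k$. Moreover,
$$
\chi^2\Big(\frac1m\sum_jQ_{k,j}^{\otimes h}\,\Big\|\,Q_k^{\otimes h}\Big)=\frac1{m^2}\sum_{j,j'}\big(\mathbb E_{Q_k}[L_{k,j}L_{k,j'}]\big)^h-1\le\frac{e^{6\delta^2h}-1}m\le\frac14.
$$
Total variation distance is at most $\frac12\sqrt{\chi^2}\le\frac14$. Hence $\mathcal E$ has probability at least $1/4$ in some $\mathcal I_{k,j}$. On $\mathcal E$, at least $T/2$ plays fall outside group $k$. ∎

Consider the special case in which $m=1$, $Q_k$ is Bernoulli$(\beta)$ with $\beta\in[1/4,1/2]$, and $Q_{k,1}$ is Bernoulli$(\beta+\delta)$. Condition 3 holds, because the second moment equals $1+\delta^2/(\beta(1-\beta))$.

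**Parts (a) and (b).** Take $K=N$, $m=1$ and $\delta=\Delta=\frac18\min\{1,\sqrt{N/T}\}$. The condition on $T$ holds since $12/64<\log(5/4)$. It remains to make the feedback from portion $i$ in instance $k$ a single reward bit of mean $\frac14+\delta\mathbb 1\{i=k\}$.

For (a), let $y\equiv\mathbf 1$. Let $\mathbf X$ equal $\mathbf 1$ with probability $1/4$, $e_k$ with probability $\delta$, and $\mathbf 0$ otherwise.

For (b), let $\mathbf X\equiv\mathbf 1$ and use the hiding list as the actions.

- Under (H1), draw $\mathbf 1$ with probability $1/4$ and the $k$th singleton with probability $\delta$.
- Under (H2), draw $\mathbf 1$ with probability $1/4-\delta$, and the $k$th prefix and suffix with probability $\delta$ each.

In both cases, the remaining probability goes to $\mathbf 0$. Lemma 4 gives regret at least $\delta T/8$, as claimed.

**Part (c).** Fix an integer $K\in[4,N]$. For a general infinite class, put $w=1$.

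*Step 1: perturbing one action.* Let $0<\delta\le\frac1{16}\min\{1,w/K\}$. We find actions $a_1,\dots,a_K$ and $\beta\in[1/4,1/2]^K$ such that each vector $\beta\pm\delta e_k$ is the mean of a random pattern on those actions.

In an infinite class, choose $2^K$ distinct patterns and an inclusion-minimal finite set of actions that distinguishes them. This set has at least $K$ elements. By minimality, each of its actions has a pair of patterns that differ there and agree on the rest of the set. Keep $K$ of the actions and their pairs.

Give weight $1/(8K)$ to each member of each pair, weight $1/4$ to $\mathbf 1$, and weight $1/2$ to $\mathbf 0$. The mean $\beta$ lies in $[1/4,1/2]^K$. Moving weight $\delta$ within the $k$th pair produces $\beta\pm\delta e_k$.

For the capacity channel, apply this construction independently in each mode, with at most $\lceil K/w\rceil$ actions per mode. This permits any $\delta\le1/(8\lceil K/w\rceil)$, which includes the stated range.

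*Step 2: the instances.* Let $m=\lfloor N/K\rfloor$. Group $l$ consists of portions $(l,j')$, $j'\in[m]$, all with action $a_l$. Leftover portions join group 1, with action $a_1$ and prediction outcome zero.

In each timeslot, draw independent uniform signs $\sigma_1,\dots,\sigma_m$ and independent variables $\xi_l\sim\text{Bernoulli}(1/(4\beta_l))$. Set
$$
X_{l,j'}=\xi_l\,\frac{1+\sigma_{j'}}2.
$$
In $\mathcal I_{k,j}$, conditionally on $(\sigma,\xi)$, draw a pattern with mean $\beta+\delta\sigma_je_k$. Portion $(k,j)$ has mean reward $\frac18+\frac\delta{8\beta_k}$, and all others have mean at most $\frac18$. So we may take $\Delta=\delta/4$.

The observation for group $l$ is $(\sigma,\xi,Y)$ with $Y=y(a_l)$. Under $Q_l$, the bit $Y$ is Bernoulli$(\beta_l)$ and independent of $(\sigma,\xi)$. Therefore
$$
L_{k,j}=1+\frac{\delta\sigma_j(Y-\beta_k)}{\beta_k(1-\beta_k)},\qquad \mathbb E_{Q_k}[L_{k,j}L_{k,j'}]=1+\frac{\delta^2\,\mathbb 1\{j=j'\}}{\beta_k(1-\beta_k)}.
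$$
Choose the largest $\delta$ allowed by Step 1 and Lemma 4. Since $\log(1+m/4)$ is at least a constant multiple of $\lambda(K)$, there is a universal $c'>0$ with
$$
R_{\mathrm{2/F/B}}\ge\frac{\delta T}{32}\ge c'\min\Big\{T,\ \frac{wT}K,\ \sqrt{KT\lambda(K)}\Big\}.\tag{7}
$$

*Step 3: choosing $K$.* Use (3) with $n=w$. If $K_0>N$, take $K=N$. Then $wT/K\ge\rho_w$ and $\sqrt{KT\lambda(K)}\ge\sqrt{NT}$.

Otherwise take $K=\max\{4,\lceil K_0\rceil\}$. Then $wT/K\ge\min\{T/4,\rho_w/2\}$. Since $K\lambda(K)$ increases on $(0,N]$, we also have $\sqrt{KT\lambda(K)}\ge\rho_w/\sqrt3$. In both cases, (7) is at least a constant multiple of $\Phi_w$.

**Part (d).** Let $D=\lfloor\log_2T\rfloor\ge6$ and $K=2^D$. Choose one action with each prefix of length $D$. Assign these actions to $K$ nonempty groups of portions, and set $\mathbf X\equiv\mathbf 1$.

In instance $k$, draw $\mathbf 0$ with probability $1/2$. Otherwise, block a uniformly chosen one of the $D$ subtrees that branch off the first $D$ steps of the path to action $k$. Action $k$ succeeds with probability $1/2$. Every other action lies in exactly one of these subtrees, so it succeeds with probability $\beta=\frac12(1-\frac1D)$.

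Apply Lemma 4 with $m=1$ and $\delta=\Delta=1/(2D)$. Its condition holds because
$$
12\delta^2T\le T/12\le K/6<K\log(5/4).
$$
The regret is at least $T/(16D)$. ∎

## Appendix B. Proof of Lemma 1

Call a nonnegative vector *admissible for $j$* if its sum is at most one and it satisfies (P1) and (P2) as row $j$. There are finitely many failure vectors, so the admissible rows form a compact polytope containing zero. A set $G\subseteq[N]$ *serves* $j$ if some admissible row for $j$ has sum one and is supported on $G$.

**Step 1: every set serves almost all of its members.** Let $B$ be the set of $j\in G$ not served by $G$. We claim that
$$
q(B)\le2n_\varepsilon/K.\tag{8}
$$
This is clear if $q(G)<1/K$. Otherwise, let $\mathcal V$ be the set of probability vectors $\nu$ on $G$ with $\nu_i\le Kq_i$ for all $i$. It is compact and convex, and it contains $q(\cdot\mid G)$.

Fix $j\in B$. We have $q_j<1/K$, since otherwise $e_j$ would be admissible. So every $\nu\in\mathcal V$ satisfies (P1) as row $j$ and must violate (P2). A violation requires $y(a_j)=1$, and hence
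$$
\min_{\nu\in\mathcal V}\max_{y\in\mathcal Y}\ \sum_i\nu_i\,y(a_j)\big(1-y(a_i)\big)>\varepsilon.
$$
The minimax theorem gives a finitely supported distribution $\mu_j$ on $\mathcal Y$ such that $\sum_i\nu_ip_{ji}>\varepsilon$ for every $\nu\in\mathcal V$, where
$$
p_{ji}=\Pr_{y\sim\mu_j}\big(y(a_j)=1,\ y(a_i)=0\big).
$$
Let $D_j=\{i\in G:p_{ji}\le\varepsilon\}$, which contains $j$. Then $q(D_j)<1/K$. Otherwise $q(\cdot\mid D_j)$ would belong to $\mathcal V$ and contradict the preceding inequality.

For any nonempty $B'\subseteq B$, double counting gives
$$
\sum_{j\in B'}q_j\,q(\{i\in B':j\in D_i\})=\sum_{i\in B'}q_i\,q(D_i\cap B')<\frac{q(B')}K.
$$
So some $j\in B'$ has $q(\{i\in B':j\in D_i\})<1/K$. Starting from $B'=B$, select such a $j$, delete this set and $D_j$ from $B'$, and repeat until nothing remains. Each step deletes mass less than $2/K$.

Any two selected indices $i\ne j$ have $p_{ij}>\varepsilon$ and $p_{ji}>\varepsilon$. The selected actions are therefore distinct and form an $\varepsilon$-isolated set. There are at most $n_\varepsilon$ steps, which proves (8).

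**Step 2: one mixture of patterns.** Fix $\bar g$ in the convex hull of the failure vectors. For each $j$, choose an admissible row that maximizes $(P\bar g)_j$. For $\theta\in(0,1]$, let $G_\theta=\{i:\bar g_i\ge\theta\}$.

Suppose $(P\bar g)_j<\theta\le\bar g_j$. Then $j\in G_\theta$. Also $G_\theta$ does not serve $j$, because a serving row would have value at least $\theta$. By (8),
$$
\sum_jq_j\big(\bar g_j-(P\bar g)_j\big)\le\int_0^1q\big(\{j:(P\bar g)_j<\theta\le\bar g_j\}\big)\,d\theta\le\frac{2n_\varepsilon}K.
$$

**Step 3: all patterns at once.** The left side is affine in each of $P$ and $\bar g$. The matrices with admissible rows form a compact convex set, as do the mixtures $\bar g$. By the minimax theorem, one such matrix satisfies the bound for every $\bar g$. This is (P3). ∎

## Appendix C. Proof of Lemma 3

We use two classical facts.

- **Sauer's lemma [19].** A set of more than $(M+1)^s$ binary vectors of length at most $M$ takes all $2^s$ values on some $s$ coordinates.
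- **Ramsey's theorem [20].** There is $r=r(s)$ such that every four-coloring of the pairs from $[r]$ has a subset of size $s$ whose pairs all have one color.

Assume that there is no hiding list of length $s$. For a finite set $A$ of actions, let $E_A(a)=1$ if some pattern succeeds on $a$ and fails on all of $A$. Otherwise let $E_A(a)=0$.

**Step 1: actions have few types.** For any sets $A_1,\dots,A_M$, the vector $(E_{A_l}(a))_{l\in[M]}$ takes at most $(M+1)^s$ values as $a$ varies.

Suppose not. After relabeling, Sauer's lemma gives actions $a_1,\dots,a_s$ with $E_{A_l}(a_k)=\mathbb 1\{l=k\}$ for $k,l\in[s]$. Choose a pattern $y_l$ that succeeds on $a_l$ and fails on $A_l$. By definition, $y_l\le E_{A_l}$ pointwise, so $y_l(a_k)=0$ for $k\ne l$. This is (H1), a contradiction.

**Step 2: a sequence separated from its later terms.** Put
$$
L=\lceil r/\varepsilon\rceil,\qquad M=(L+1)^r,\qquad H=2(M+1)^s/\varepsilon.
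$$
Suppose that $S$ is $\varepsilon$-isolated and $|S|\ge H^L$. By averaging over $\mu_a$, we have the following property.

> $(*)$ For each $a\in S$ and nonempty $U\subseteq S\setminus\{a\}$, some pattern succeeds on $a$ and fails on at least $\varepsilon|U|$ members of $U$.

We construct actions $v_1,\dots,v_L$ and sets $S=U_0\supseteq U_1\supseteq\dots\supseteq U_L$. At step $k$, choose any $v_k\in U_{k-1}$ and apply $(*)$ to $v_k$ and $U_{k-1}\setminus\{v_k\}$. Take the members of $U_{k-1}$ on which the resulting pattern fails, and classify them by their values
$$
\big(E_A(\cdot):\ A\subseteq\{v_1,\dots,v_k\},\ |A|\le r\big).
$$
Let $U_k$ be a largest class. There are at most $M$ such sets $A$, so Step 1 and induction give
$$
|U_k|\ge\frac{\varepsilon(|U_{k-1}|-1)}{(M+1)^s}\ge\frac{|U_{k-1}|}H\ge H^{L-k}.
$$
In particular, $U_L$ is nonempty. The actions $v_k$ are distinct and lie outside $U_L$. Each $v_k$ has a pattern that succeeds on it and fails on every later term.

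**Step 3: a subsequence also separated from its earlier terms.** Choose $a\in U_L$. By $(*)$, some pattern succeeds on $a$ and fails on at least $\varepsilon L\ge r$ of the $v_k$. Let $u_1,\dots,u_r$ be $r$ of these, in their original order.

Fix $k\ge2$, let $A=\{u_1,\dots,u_{k-1}\}$, and write $u_{k-1}=v_p$. Then $E_A(a)=1$. Both $a$ and $u_k$ lie in $U_p$, on which $E_A$ is constant. Hence $E_A(u_k)=1$.

For every $k\in[r]$, we therefore have patterns $F_k$ and $B_k$, with $B_1=\mathbf 1$, such that
$$
F_k(u_k)=B_k(u_k)=1,\qquad F_k(u_l)=0\ \text{ for }l>k,\qquad B_k(u_l)=0\ \text{ for }l<k.
$$

**Step 4: a hiding list.** Color each pair $k<l$ by $(F_l(u_k),B_k(u_l))\in\{0,1\}^2$. Restrict to $s$ indices whose pairs all have one color.

- If its first coordinate is $0$, the patterns $F_k$ are the singletons.
- If its second coordinate is $0$, the patterns $B_k$ are the singletons.
- If the color is $(1,1)$, the patterns $F_k$ are the prefixes and the patterns $B_k$ are the suffixes.

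Each case gives a hiding list of length $s$, a contradiction. Thus $n_\varepsilon<H^L$. Since $r$ depends only on $s$, we have $L\log H\le C_s\,\varepsilon^{-1}\log(2/\varepsilon)$ for a suitable $C_s\ge1$. ∎
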